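# The Best Convex Classifier for Superstatistical Clouds: a Transition at the Cauchy Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well convex empirical risk minimisation can classify two superstatistical clouds, $x=y\mu+\sqrt\Delta\,z$. Here $z$ is standard Gaussian, $\mu$ is a uniformly random unit vector, and the variance $\Delta$ has an arbitrary law. We optimise over all convex losses and convex regularisers chosen before the data are seen. In the high-dimensional limit at sample complexity $\alpha=n/d\ge1$, the best expected overlap with $\mu$ falls short of one by $\min\{1,\mathbb E[\min(\Delta,\alpha^2)]/\alpha\}$, up to constants depending only on the class proportions. Ridge regression attains this order. For tails $\mathbb P(\Delta>t)\asymp t^{-a}$, we find a transition at the Cauchy value $a=1/2$. Above it, the best overlap tends to one as $\alpha$ grows. At it, the overlap stays away from both zero and one. Below it, the overlap decays as $\alpha^{1-1/(2a)}$, and in the limit no such classifier beats the majority-class rule. The proofs are non-asymptotic and require no moment of $\Delta$.

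## 1 Introduction

Linear classifiers are usually trained by minimising a convex loss plus a convex penalty. For two balanced isotropic Gaussian clouds, little is lost by doing so: a well-regularised square loss is optimal among convex losses and can reach the Bayes error [2, 3]. Adomaityte, Sicuro and Vivo [1] extended the analysis to *superstatistical* clouds, in which each sample has its own random variance. Their replica formulas predict the performance of any given convex loss and regulariser, even when the clouds have no covariance.

This paper asks what the *best* loss and regulariser can achieve on these clouds. The task itself is easy for every tail. The labels are clean, the optimal boundary between balanced clouds is a hyperplane, and averaging the normalised samples recovers it. Nevertheless, we show that for tails at least as heavy as Cauchy, no convex loss and regulariser applied to the raw samples is consistent. The reason is that a convex loss can neutralise only of the order of $d$ large samples, while the number of large samples grows with $n$.

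**Motivation and related works.** Bounds over a whole class of convex estimators are known for Gaussian features. Mai and Liao [2] and Taheri, Pedarsani and Thrampoulidis [4] optimise over losses. Celentano and Montanari [5] optimise over penalties in linear regression. These works start from asymptotic fixed-point equations. Our bounds hold at finite $n$ and $d$, jointly over losses and penalties, with no assumption of smoothness, separability or symmetry.

In regression, replica computations indicate that heavy-tailed covariates *help*. With finite-variance label noise, the estimation error on superstatistical covariates decays as $\alpha^{-1/a}$ for $a<1$ [6]. A similar acceleration occurs for independent stable entries [7]. We find the opposite effect in the classification of mixtures. Hashimoto, Volgushev and Zwiernik [8] bound the error of the max-margin classifier on mixtures with a random scale, and verify their conditions under finite variance.

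Convex surrogates are known to fail under label noise or on specially constructed distributions [9, 10, 11]. It is also classical that points of high leverage break convex M-estimators [12], and learning curves that deteriorate permanently are known as *dipping* curves [13]. We are not aware of earlier work that identifies the tails for which all convex classifiers fail on these mixtures, or the optimal rates on either side of the threshold.

Our proof uses three established ideas: leaving one predictor out [14], the two-point method for lower bounds [15], and small-ball estimates for empirical processes [16]. The additional ingredient is a deterministic inequality for monotone sample weights, Lemma A.2, which is the same for every convex loss.

**Our contributions.** We consider isotropic clouds with opposite centroids in a random direction, $n\ge d\ge2$, and losses and regularisers that do not depend on the sample.

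- We bound the overlap of every convex classifier in terms of a truncated mean of $\Delta$, and prove corresponding guarantees for ridge regression (Section 2).
- For power-law tails, we obtain the optimal learning exponents in the proportional limit. For $a<1/2$, more data eventually hurts even when the loss and the regulariser are re-optimised at each sample size (Section 3).
- In every fixed dimension, we show that a consistent convex classifier exists if and only if $t\,\mathbb P(\sqrt\Delta>t)\to0$. This is Feller's condition for the weak law of large numbers (Section 4).
- We show that normalising the samples removes the obstruction (Section 5).

## 2 Main result

**Dataset construction.** Let $\mu$ be uniform on the unit sphere of $\mathbb R^d$. The dataset consists of $n$ pairs $(x_\nu,y_\nu)$ with

$$x_\nu=y_\nu\mu+\sqrt{\Delta_\nu}\,z_\nu,\qquad \mathbb P(y_\nu=\pm1)=\rho_\pm,\qquad \Delta_\nu\sim\varrho,\qquad z_\nu\sim\mathcal N(0,I_d).$$

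The variables $\mu,y_\nu,\Delta_\nu,z_\nu$ are all independent. The law $\varrho$ on $(0,\infty)$ is arbitrary, and any other length of $\mu$ can be absorbed into it. We assume $n\ge d\ge2$, and write $\alpha=n/d$ and $\rho=\min(\rho_+,\rho_-)>0$.

**Learning task.** A *convex classifier* is the rule $x\mapsto\operatorname{sign}(w^{\star\top}x+b^\star)$, where $(w^\star,b^\star)$ minimises

$$\mathcal R(w,b)=\sum_{\nu=1}^n\ell(y_\nu,w^\top x_\nu+b)+r(w,b).\tag{1}$$

The functions $\ell(1,\cdot)$, $\ell(-1,\cdot)$ and $r$ are proper, closed and convex. They may take the value $+\infty$, so constraints and hard margins are included. They may depend on $n,d,\varrho,\rho_\pm$, but not on $\mu$ or on the sample. If there are several minimisers, we take the one of least Euclidean norm. If there is none with finite risk, we put $(w^\star,b^\star)=0$.

The *overlap* is $\theta(w)=\mu^\top w/\|w\|$, with $\theta(0)=0$. We write $\theta_+=\max(\theta,0)$ and study

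$$\Theta_{n,d}=\sup_{\ell,r}\ \mathbb E[\theta_+(w^\star)].$$

The randomness of $\mu$ prevents the regulariser from containing the answer. For rotation-invariant regularisers, the results hold for each fixed $\mu$.

**Limits of convex classifiers.** For a scale $R>0$, define

$$M(R)=\mathbb E[\min(\Delta,R^2)],\qquad N(R)=\frac{\alpha M(R)}{R^2}.$$

The quantity $dN(R)$ is a smoothed count of the samples with $\sqrt{\Delta_\nu}\ge R$.

**Result 2.1.** *There are constants $c,C>0$, depending only on $\rho$, such that the following hold for every $\varrho$, every $n\ge d\ge2$ and every $R>0$.*

*(i) If $R\le\alpha$ and $dN(R)\ge C$, then*
$$1-\Theta_{n,d}\ \ge\ c\,\min\{1,M(R)/\alpha\}.$$

*(ii) If $N(R)\ge C$, then*
$$\Theta_{n,d}\ \le\ \frac{2\alpha}{R}+\frac4{\sqrt d}.$$

The proof is given in Appendix A.

**Quadratic loss with ridge regularisation.** The corresponding guarantees, proved in Appendix B, need only the simplest estimator.

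**Result 2.2.** *Take $\ell(y,\eta)=\frac12(y-\eta)^2$, the constraint $b=0$, and the penalty $\frac\lambda2\|w\|^2$ with $\lambda=dR^2$. The following hold for every $\varrho$ and every $n\ge d\ge2$.*

*(i) If $R=\alpha$, then $1-\mathbb E[\theta_+(w^\star)]\le200\,M(\alpha)/\alpha$.*

*(ii) If $R\ge\alpha$ and $N(R)\le1/8$, then $\mathbb E[\theta_+(w^\star)]\ge\alpha/(18R)$.*

For $\alpha\ge1$, let $\Theta(\alpha)$ denote any limit point of $\Theta_{\lceil\alpha d\rceil,d}$ as $d\to\infty$. The hypothesis $dN(\alpha)\ge C$ holds for large $d$, so the two results give

$$c\,\min\Big\{1,\frac{M(\alpha)}\alpha\Big\}\ \le\ 1-\Theta(\alpha)\ \le\ 200\,\min\Big\{1,\frac{M(\alpha)}\alpha\Big\}.\tag{2}$$

**Test error.** Let $\Phi$ be the standard normal distribution function, and put $F(\theta)=\mathbb E[\Phi(-\theta/\sqrt\Delta)]$. On $[0,1]$, this function is continuous, decreasing and convex, with $F(0)=1/2$.

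For a unit vector $w$ with overlap $\theta$, put $W=b+\sqrt\Delta\,\zeta$, where $\zeta\sim\mathcal N(0,1)$. The test error satisfies

$$\epsilon_g=\rho_+\mathbb P(W<-\theta)+\rho_-\mathbb P(W>\theta)\ \ge\ \rho\,\mathbb P(|W|>\theta_+)\ \ge\ 2\rho F(\theta_+).$$

The final bound also holds for $w=0$. By Jensen's inequality, every convex classifier therefore obeys

$$\mathbb E[\epsilon_g]\ge2\rho\,F(\Theta_{n,d}).\tag{3}$$

If the overlap vanishes, the right-hand side tends to $\rho$, the error of the majority-class rule.

For balanced clouds, $F(1)$ is the error of the optimal rule $\operatorname{sign}(\mu^\top x)$. By (3) and convexity, the expected excess error is at least $|F'(1)|(1-\Theta_{n,d})$. Conversely, $\epsilon_g-F(1)\le1-\theta_+$ when $b=0$. Hence (2) also gives the order of the optimal excess test error for balanced clouds, with constants that now depend on $\varrho$.

## 3 Application to power-law clouds

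Suppose that $\mathbb P(\Delta>t)\asymp t^{-a}$ as $t\to\infty$, for some $a>0$. This covers the inverse-Gamma laws of [1], and Gaussian clouds contaminated by any fixed positive fraction of them.

**Result 3.1.** *Under this assumption, the best overlap behaves as follows when $\alpha\to\infty$, with constants depending on $\varrho$ and $\rho$. Ridge regression attains each order.*

| Tail | Best convex classifier |
|---|---|
| $a>1$ | $1-\Theta(\alpha)\asymp\alpha^{-1}$ |
| $a=1$ | $1-\Theta(\alpha)\asymp\alpha^{-1}\ln\alpha$ |
| $1/2<a<1$ | $1-\Theta(\alpha)\asymp\alpha^{1-2a}$ |
| $a=1/2$ | $\Theta(\alpha)\asymp1$ and $1-\Theta(\alpha)\asymp1$ |
| $0<a<1/2$ | $\Theta(\alpha)\asymp\alpha^{1-1/(2a)}$ |

This result and those of the next two sections are proved in Appendix C.

### 3.1 Finite-covariance case

If $\sigma^2=\mathbb E[\Delta]<\infty$, then (2) gives $1-\Theta(\alpha)\asymp\sigma^2/\alpha$ for large $\alpha$, with constants depending only on $\rho$. The exact learning curves depend on the whole law $\varrho$ [1]. Their optimal order, however, is that of Gaussian clouds with the same covariance. A convex classifier thus gains at most a constant factor from the presence of many samples of very small variance.

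### 3.2 Infinite-covariance case

The two infinite-covariance examples of [1] have $a=3/4$ and $a=1/2$, and they belong to different phases. In the first, the best excess error on balanced clouds decays as $\alpha^{-1/2}$. In the second, it stays bounded away from zero for every convex loss and regulariser, however small the fixed contamination.

For $a<1/2$, the overlap vanishes. By (3), no convex classifier keeps an advantage over the majority-class rule as $d\to\infty$ and then $\alpha\to\infty$.

### 3.3 The role of regularisation

In isotropic Gaussian regression, optimal ridge regularisation makes the learning curve monotone [17]. Here, Result 2.2(ii) with a large $R$ shows that $\Theta(\alpha)>0$ for every $\alpha\ge1$, whereas $\Theta(\alpha)\to0$ if $a<1/2$. Monotonicity of the overlap therefore fails even after optimising over all convex penalties and losses.

In the normalisation of [1], the ridge strength in Result 2.2 is $R^2$. The optimal orders are attained with strength $\alpha^2$ for $a>1/2$, and with a large constant times $\alpha^{1/a}$ for $a\le1/2$.

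## 4 The consistency threshold

The transition can be located without any regularity assumption on the tail.

**Result 4.1.** *Let $\varrho$ be arbitrary.*

*(i) For each fixed $d\ge2$, we have $\Theta_{n,d}\to1$ as $n\to\infty$ if and only if*
$$\lim_{t\to\infty}t\,\mathbb P(\sqrt\Delta>t)=0.\tag{4}$$
*The same condition is equivalent to $\Theta(\alpha)\to1$ as $\alpha\to\infty$.*

*(ii) We have $\Theta(\alpha)\to0$ as $\alpha\to\infty$ if and only if $M(t)/t\to\infty$.*

Condition (4) is Feller's criterion for averages of independent symmetric variables $\pm\sqrt{\Delta_\nu}$ to converge to zero in probability [18]. Optimising over the loss and the regulariser therefore does not extend consistency beyond the tails that plain averaging can handle. This differs from location estimation, where a convex loss gives the median, which is consistent for every $\varrho$.

## 5 Normalised samples

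The obstruction requires that the loss see a sample only through its label and its score $w^\top x+b$. It disappears for the classical average of spatial signs [19].

**Result 5.1.** *Let $\bar w=\sum_\nu y_\nu x_\nu/\|x_\nu\|$, and let $\varrho$ be arbitrary. For fixed $d\ge2$, we have $1-\mathbb E[\theta_+(\bar w)]=O(1/n)$. As $d\to\infty$ with $n/d\to\alpha$,*
$$\limsup\big(1-\mathbb E[\theta_+(\bar w)]\big)\le\frac1{\alpha\,\mathbb E[\Delta^{-1/2}]^2}.$$

The rate $1/\alpha$ is thus available for every tail, in one pass over the data.

## 6 Conclusions and perspectives

We have determined, up to constants, the optimal learning curve of convex classifiers on isotropic superstatistical clouds. The learning rate slows down when the covariance ceases to exist. Consistency is lost when the weak law of large numbers fails, and for power-law tails heavier than Cauchy the overlap decays to zero in the proportional limit.

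Our constants are not sharp, and the exact value of the best overlap for Cauchy clouds remains open. The bounds cover tuning based on full knowledge of $\varrho$, but not a loss selected by inspecting the training sample. Anisotropic and multiclass mixtures are natural next cases.

## Appendix A. Derivation of the limits on convex classifiers

We show that the sign of one coordinate of $w^\star$ is the outcome of a linear test. Convexity forces the weights of this test to be monotone in the margins, and monotonicity bounds its signal-to-noise ratio.

### A.1 Reduction to smooth risks

It suffices to treat finite, differentiable $\ell$ and $r$, with $r$ strongly convex.

To see this, replace each convex function $g$ in (1) by its Moreau envelope $\min_{\xi}\{g(\xi)+k\|\cdot-\,\xi\|^2\}$, and add $\delta\|(w,b)\|^2$ to the risk. The envelopes are finite, convex and differentiable, and they increase to $g$ as $k\to\infty$. Let $w_{k,\delta}$ be the resulting estimator.

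Suppose that $\mathcal R$ has a minimiser with finite risk. At fixed $\delta$, the modified risks increase with $k$ and have compact sublevel sets. Their minimisers therefore converge to that of $\mathcal R+\delta\|\cdot\|^2$. As $\delta\to0$, the latter converges to the least-norm minimiser of $\mathcal R$. Since $\theta_+$ is lower semicontinuous on $\mathbb R^d$,

$$\theta_+(w^\star)\le\liminf_{\delta\to0}\ \liminf_{k\to\infty}\ \theta_+(w_{k,\delta}).$$

If $\mathcal R$ has no such minimiser, the inequality is trivial. By Fatou's lemma, a uniform upper bound on $\mathbb E[\theta_+]$ in the smooth case extends to all convex classifiers. We assume smoothness and strong convexity from now on.

Write $s_\nu=\sqrt{\Delta_\nu}$. After replacing $z_\nu$ by $y_\nu z_\nu$, which preserves the joint law, we have $u_\nu:=y_\nu x_\nu=\mu+s_\nu z_\nu$. Let $Z$ be the matrix with rows $z_\nu^\top$. Define

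$$f_\nu(w,b)=-y_\nu\,\partial_\eta\ell(y_\nu,y_\nu w^\top u_\nu+b),\qquad \Gamma(w,b)=\frac{\sum_\nu f_\nu}{\big(\sum_\nu\Delta_\nu f_\nu^2\big)^{1/2}},$$

with $\Gamma=0$ if all $f_\nu$ vanish. Then $\nabla_w\mathcal R=-\sum_\nu f_\nu u_\nu+\nabla_wr$. By convexity, within each class $f_\nu$ is a non-increasing function of $w^\top u_\nu$.

### A.2 Leaving one direction out

Let $(e_0,v)$ be a uniformly random orthonormal pair, $\sigma$ a uniform sign, and $m\in(0,1)$ a possibly random number. Take them independent of each other and of $(y,\Delta,Z)$. We realise the uniform vector $\mu$, together with a vector $v'$, as

$$\mu=\sqrt{1-m^2}\,e_0+\sigma m\,v,\qquad v'=\sqrt{1-m^2}\,v-\sigma m\,e_0.$$

Given $(m,\sigma)$, the pair $(\mu,v')$ is again a uniformly random orthonormal pair.

Let $P$ be the orthogonal projection onto $v^\perp$. Let $\mathcal F$ be the $\sigma$-field generated by $e_0,v,m,y,\Delta$ and the vectors $Pz_\nu$. Fix a nonempty closed convex set $\mathcal C\subset v^\perp$ that depends only on $(e_0,v)$. Let $(w^v,b^v)$ minimise $\mathcal R$ over $\mathcal C\times\mathbb R$, and put

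$$S=\operatorname{sign}\big(-v^\top\nabla_w\mathcal R(w^v,b^v)\big),\qquad\Gamma^v=\Gamma(w^v,b^v).$$

In this appendix, $\operatorname{sign}0=0$.

**Lemma A.1.** *(a) If $Pw^\star\in\mathcal C$ and $v^\top w^\star\ne0$, then $\operatorname{sign}(v^\top w^\star)=S$.*

*(b) The variables $w^v,b^v,\Gamma^v$ are $\mathcal F$-measurable, and $|\mathbb E[\sigma S\mid\mathcal F]|\le\min(1,m|\Gamma^v|)$.*

*Proof.* (a) Evaluate all gradients at $(w^v,b^v)$. By uniqueness of the global minimiser and convexity,

$$0>\mathcal R(w^\star,b^\star)-\mathcal R(w^v,b^v)\ge\nabla\mathcal R^\top(Pw^\star-w^v,\,b^\star-b^v)+(v^\top\nabla_w\mathcal R)(v^\top w^\star).$$

The first term on the right is non-negative, by optimality over $\mathcal C\times\mathbb R$. The second is therefore negative.

(b) On $v^\perp\times\mathbb R$, the risk depends on $u_\nu$ only through $Pu_\nu=\sqrt{1-m^2}\,e_0+s_\nu Pz_\nu$. Thus $w^v$, $b^v$ and $f_\nu=f_\nu(w^v,b^v)$ are $\mathcal F$-measurable. Moreover,

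$$-v^\top\nabla_w\mathcal R=\sigma m\sum_\nu f_\nu+\sum_\nu s_\nu f_\nu\,v^\top z_\nu-v^\top\nabla_wr(w^v,b^v).$$

Given $\mathcal F$, the last term is constant. The middle term is a centred Gaussian of variance $\sum_\nu\Delta_\nu f_\nu^2$, independent of $\sigma$. If this variance is zero, then $\mathbb E[\sigma S\mid\mathcal F]=0$. Otherwise, for some $\mathcal F$-measurable offset $o$,

$$\mathbb E[\sigma S\mid\mathcal F]=\Phi(o+m\Gamma^v)-\Phi(o-m\Gamma^v).$$

The claim follows from $\Phi'\le1/2$. ∎

### A.3 The signal-to-noise ratio of monotone weights

Put $t_-=\max(-t,0)$ and $\chi(t)=\min(t_-,1)^2$.

**Lemma A.2.** *Let $J$ be a set of at most $n$ indices, and let $t\in\mathbb R^J$ satisfy $\|t\|^2\le9n$. Suppose that $f_\nu=\psi(s_\nu t_\nu)$ for $\nu\in J$, with $\psi$ non-increasing. Then*

$$\Big(\sum_Jf_\nu\Big)_+^2\ \sum_J\Delta_\nu\chi(t_\nu)\ \le\ 40\,n^2\sum_J\Delta_\nu f_\nu^2.$$

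*Proof.* We may assume that $\bar f=n^{-1}\sum_Jf_\nu>0$. Put

$$V=\sum_J\Delta_\nu f_\nu^2,\qquad I=\{\nu\in J:f_\nu\ge\bar f/2\}.$$

The indices outside $I$ contribute at most $n\bar f/2$ to $\sum_Jf_\nu$. Hence $\sum_If_\nu\ge n\bar f/2$. The definition of $I$ also gives $\bar f^{\,2}\sum_I\Delta_\nu\le4V$.

Let $h=\min_{\nu\in I}s_\nu(t_\nu)_-$. By Cauchy–Schwarz,

$$\frac{hn\bar f}2\le\sum_If_\nu s_\nu|t_\nu|\le3\sqrt{nV},$$

so $nh^2\bar f^{\,2}\le36V$.

If $\nu\in J\setminus I$ and $\nu'\in I$, then $f_\nu<f_{\nu'}$, and monotonicity gives $s_\nu t_\nu>s_{\nu'}t_{\nu'}$. Thus $s_\nu(t_\nu)_-\le h$ on $J\setminus I$. It follows that

$$\bar f^{\,2}\sum_J\Delta_\nu\chi(t_\nu)\le\bar f^{\,2}\sum_I\Delta_\nu+nh^2\bar f^{\,2}\le40V.\qquad∎$$

We next use four standard inequalities, in which the $\eta_\nu$ are independent uniform signs. The first three can be found in [20], and the last in [21].

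- *Symmetrisation.* For independent centred processes $g_\nu$, we have $\mathbb E\sup\sum_\nu g_\nu\le2\,\mathbb E\sup\sum_\nu\eta_\nu g_\nu$.
- *Contraction.* For $L$-Lipschitz functions $\phi_\nu$ vanishing at zero, and $t$ ranging over a bounded set, $\mathbb E\sup_t\sum_\nu\eta_\nu\phi_\nu(t_\nu)\le L\,\mathbb E\sup_t\sum_\nu\eta_\nu t_\nu$.
- *Efron–Stein.* If $Y$ is a function of independent variables and $Y_\nu$ does not depend on the $\nu$-th one, then $\operatorname{Var}Y\le\sum_\nu\mathbb E(Y-Y_\nu)^2$.
- *Operator norm.* For $t\ge0$, we have $\mathbb P(\|Z\|>\sqrt n+\sqrt d+t)\le\mathrm e^{-t^2/2}$.

**Lemma A.3.** *Let $0<\varepsilon\le2$, and suppose that $N=N(R)\ge(32\varepsilon/\rho)^2$. Let $\mathcal E$ be the set of unit vectors $e$ with $\|e-e_0\|\le\varepsilon$. Outside an event of probability at most $p=1025/(\rho^2dN)$,*

$$|\Gamma(w,b)|\le\Gamma_*:=36\sqrt{\frac n{\rho M(R)}}$$

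*for all $b$ and all non-negative multiples $w$ of vectors in $\mathcal E$.*

*Proof.* Condition on $e_0$, and fix a class $k\in\{-1,1\}$. Put

$$\omega_\nu=\mathbb I(y_\nu=k)\min(\Delta_\nu/R^2,1),\qquad Y(e)=\sum_\nu\omega_\nu\chi(z_\nu^\top e).$$

Then $n\mathbb E[\omega_\nu]\ge\rho dN$ and $n\mathbb E[\omega_\nu^2]\le dN$. For a standard normal $\zeta$, we have $\mathbb E[\chi(\zeta)]=\frac12-(2\pi\mathrm e)^{-1/2}>\frac14$. Thus $\mathbb E[Y(e)]$ is the same for all unit vectors $e$, and is at least $\rho dN/4$.

The function $\chi$ is 2-Lipschitz. Symmetrisation and contraction give

$$\mathbb E\sup_{e\in\mathcal E}\big(Y(e_0)-Y(e)\big)\le4\varepsilon\,\mathbb E\Big\|\sum_\nu\eta_\nu\omega_\nu z_\nu\Big\|\le4\varepsilon d\sqrt N\le\frac{\rho dN}8.$$

Hence $\mathbb E[\inf_{\mathcal E}Y]\ge\rho dN/8$. Deleting the $\nu$-th summand changes the infimum by at most $\omega_\nu$, so its variance is at most $dN$. By Chebyshev's inequality, $\inf_{\mathcal E}Y\ge\rho dN/16$ except with probability at most $256/(\rho^2dN)$.

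Apply this to both classes, and to both $Z$ and $-Z$. In addition, $\|Z\|\le3\sqrt n$ except with probability at most $\mathrm e^{-n/2}\le1/n\le1/(dN)$. Outside an event of probability at most $p$, we therefore have

$$\|Ze\|^2\le9n,\qquad\sum_{\nu:\,y_\nu=k}\Delta_\nu\chi(\pm z_\nu^\top e)\ge Q:=\frac{\rho nM(R)}{16}$$

for all $e\in\mathcal E$, both classes and both signs.

Let $w$ be a non-negative multiple of $e\in\mathcal E$, and put $t=Ze$. Within each class, $f_\nu$ is a non-increasing function of $s_\nu t_\nu$. This includes $w=0$, when $f_\nu$ is constant on each class. Applying Lemma A.2 to $(f,t)$ and to $(-f,-t)$ gives

$$\Big|\sum_{y_\nu=k}f_\nu\Big|\le n\sqrt{40/Q}\ \Big(\sum_{y_\nu=k}\Delta_\nu f_\nu^2\Big)^{1/2}.$$

Summing over the two classes yields $|\Gamma|\le n\sqrt{80/Q}\le\Gamma_*$. ∎

### A.4 Proof of Result 2.1(i)

Choose

$$\varepsilon=\frac\rho{200}\sqrt{\min\{1,M(R)/\alpha\}},\qquad m=\frac\varepsilon{2\sqrt d},$$

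and let $\mathcal C$ be the closed convex cone

$$\mathcal C=\{w\in v^\perp:e_0^\top w\ge(1-\varepsilon^2/2)\|w\|\}.$$

Since $R\le\alpha$, we have $N(R)\ge M(R)/\alpha$. Lemma A.3 therefore applies, and it covers every $w\in\mathcal C$. Our choices give $m\Gamma_*\le0.1$, and $p\le0.1$ if $C$ is large enough. By Lemma A.1(b),

$$\mathbb P(\sigma S=1)\le\tfrac12\big(1+\mathbb E[\sigma S]\big)\le0.6.\tag{5}$$

Write $\theta=\theta(w^\star)$, and let $G$ be the event $1-\theta_+^2\le\varepsilon^2/100$. On $G$, the vector $e=w^\star/\|w^\star\|$ satisfies $\|e-\mu\|^2\le\varepsilon^2/50$. Also, $\|\mu-e_0\|^2\le2m^2\le\varepsilon^2/4$. Hence $\|e-e_0\|\le\varepsilon$. Projection onto $v^\perp$ preserves $e_0^\top w^\star$ and does not increase the norm, so $Pw^\star\in\mathcal C$ on $G$.

We have $\sigma v=m\mu+\sqrt{1-m^2}\,\sigma v'$. Given $\mu$ and the dataset, $\sigma v'$ is uniform on the unit sphere of $\mu^\perp$. Its inner product with $e$ is then symmetric, with variance $(1-\theta^2)/(d-1)$. On $G$, Chebyshev's inequality and $(d-1)m^2\ge\varepsilon^2/8$ give

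$$\mathbb P(\sigma v^\top e\le0\mid\mu,\text{data})\le\frac{1-\theta^2}{2(d-1)m^2\theta^2}\le0.05.$$

By Lemma A.1(a), $\mathbb P(\sigma S=1)\ge0.95\,\mathbb P(G)$. Together with (5), this gives $\mathbb P(G)<2/3$. Therefore

$$1-\mathbb E[\theta_+]\ge\tfrac12\,\mathbb E[1-\theta_+^2]\ge\varepsilon^2/600.\qquad∎$$

### A.5 Proof of Result 2.1(ii)

Now let $m$ be distributed as the absolute value of one coordinate of a uniform unit vector. Then $v$ is independent of $\mu$ and of the dataset. Also, $\sigma=\operatorname{sign}(v^\top\mu)$ and $\mathbb E[m]\le d^{-1/2}$.

Let $(\tilde w,\tilde b)$ minimise $\mathcal R$ under the constraint $\mu^\top w\ge0$. If $\mu^\top w^\star\ge0$, then $\tilde w=w^\star$. Otherwise $\mu^\top\tilde w=0$. In both cases, $\theta(\tilde w)=\theta_+(w^\star)$.

A uniformly random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Consequently,

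$$\mathbb E[\sigma\operatorname{sign}(v^\top\tilde w)]=\frac2\pi\,\mathbb E[\arcsin\theta(\tilde w)]\ge\frac2\pi\,\mathbb E[\theta_+(w^\star)].\tag{6}$$

Take $\mathcal C=\{w\in v^\perp:e_0^\top w\ge0\}$, which equals $\{w\in v^\perp:\mu^\top w\ge0\}$. The optimality conditions at $(w^v,b^v)$ are

$$\nabla_w\mathcal R=\tau\mu-\kappa v,\qquad\partial_b\mathcal R=0,\qquad\tau\ge0,\qquad\tau\,\mu^\top w^v=0,\tag{7}$$

for some real numbers $\tau$ and $\kappa$.

We claim that $\operatorname{sign}(v^\top\tilde w)=\operatorname{sign}\kappa$. If $\kappa=0$, then (7) are the optimality conditions for the half-space problem, so $\tilde w=w^v\in v^\perp$. If $\kappa\ne0$, the gradient is not parallel to $\mu$, so $(w^v,b^v)$ is not optimal for that problem. Convexity then gives

$$0>\mathcal R(\tilde w,\tilde b)-\mathcal R(w^v,b^v)\ge\tau\mu^\top\tilde w-\kappa v^\top\tilde w\ge-\kappa v^\top\tilde w,$$

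which proves the claim.

We split the left-hand side of (6) according to the event $H=\{e_0^\top w^v>0\}\in\mathcal F$.

*Inactive constraint.* On $H$, we have $\tau=0$, so $\operatorname{sign}\kappa=S$. Take $C\ge(64/\rho)^2$ and apply Lemma A.3 with $\varepsilon=2$, which covers every $w$. Then $p\le1/d$ and

$$\frac{\Gamma_*}{\sqrt d}=\frac{36\,\alpha}{R\sqrt{\rho N(R)}}\le\frac\alpha R.$$

By Lemma A.1(b),

$$\mathbb E[\sigma\operatorname{sign}\kappa\,;H]\le\mathbb E[m]\,\Gamma_*+p\le\frac\alpha R+\frac1d.\tag{8}$$

*Active constraint.* Let $\Pi=\operatorname{span}(e_0,v)$, and let $\mathcal R_0$ be the risk with each $u_\nu$ replaced by $s_\nu z_\nu$. Let $\gamma$ be the value of $\nabla_w\mathcal R_0$ at the minimiser of $\mathcal R_0$ over $\Pi^\perp\times\mathbb R$. Then $\gamma\in\Pi$, and $\gamma$ depends only on $(\Pi,y,\Delta,Z)$.

On $H^c$, we have $w^v\in\Pi^\perp\subset\mathcal C$. The risks $\mathcal R$ and $\mathcal R_0$ agree on $\Pi^\perp\times\mathbb R$, so $(w^v,b^v)$ is that minimiser. At this point, $\nabla_w\mathcal R=\gamma-(\sum_\nu f_\nu)\mu$. Taking the inner product of (7) with $v'\perp\mu$ gives

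$$\operatorname{sign}\kappa=-\operatorname{sign}(\gamma^\top v')\quad\text{on }H^c.$$

Given $(\Pi,m,\sigma,y,\Delta,Z)$, the frame $(e_0,v)$ is uniform in $\Pi$, and the angle between $v$ and $v'$ is $\arcsin m$. The signs of $\gamma^\top v$ and $\gamma^\top v'$ thus differ with conditional probability at most $\arcsin(m)/\pi\le m/2$.

Finally, $\sigma$ is independent of $(\gamma,v,\mathbb I(H))$, so $\mathbb E[\sigma\operatorname{sign}(\gamma^\top v)\,;H^c]=0$. It follows that

$$\mathbb E[\sigma\operatorname{sign}\kappa\,;H^c]\le\mathbb E[m]\le d^{-1/2}.\tag{9}$$

Equations (6), (8) and (9) give $\mathbb E[\theta_+(w^\star)]\le\frac\pi2\big(\alpha/R+2/\sqrt d\big)$, which implies the stated bound. ∎

## Appendix B. Ridge regularisation

We prove Result 2.2. Write $N=N(R)$, and note that $\lambda=dR^2\ge n$ in both parts.

By rotation invariance, we may take $\mu$ to be the first basis vector. The matrix with rows $u_\nu^\top$ is then $[\mathbf 1+\xi,\ B]$, where $\bar B=[\xi,\ B]$ has rows $s_\nu z_\nu^\top$. Define

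$$K=(I+BB^\top/\lambda)^{-1},\qquad A=\mathbf 1^\top(I-K)\mathbf 1,\qquad X=\mathbf 1^\top K\xi,\qquad T=\xi^\top K\xi/\lambda.$$

Write $w^\star=(w_1,w_\perp)$. Minimising first over $w_\perp$ and then over $w_1$ gives

$$w_\perp=\lambda^{-1}B^\top K\big(\mathbf 1-w_1(\mathbf 1+\xi)\big),\qquad w_1=\frac{n-A+X}{\lambda+(\mathbf 1+\xi)^\top K(\mathbf 1+\xi)}.$$

Suppose that $n-A+X>0$, so that $w_1>0$, and put

$$q=\frac1{w_1}-1=\frac{\lambda(1+T)+X}{n-A+X}.$$

The matrix $KBB^\top K/\lambda=K(I-K)$ is dominated by both $K$ and $I-K$. Hence

$$\frac{1-\theta^2}{\theta^2}=\frac{(q\mathbf 1-\xi)^\top K(I-K)(q\mathbf 1-\xi)}\lambda\le\frac{2q^2A}\lambda+2T.\tag{10}$$

**Moment bounds.** We claim that

$$\mathbb E[A]\le dN,\qquad\mathbb E[\min(T,1)]\le2N,\qquad\mathbb E[X^2\,;T\le1]\le2\lambda N.\tag{11}$$

For the first bound, flipping the signs of rows of $\bar B$ preserves its law, so $\mathbb E[A]=\mathbb E\operatorname{tr}(I-K)$. The matrix $I-K$ is dominated by both $I$ and $BB^\top/\lambda$. Given $\Delta_\nu$, its $\nu$-th diagonal entry therefore has mean at most $\min(1,\Delta_\nu/R^2)$. Summing over $\nu$ proves the bound. The same trace estimate holds with $\bar B$ in place of $B$.

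For the second, the Schur complement formula gives

$$\frac T{1+T}=\big[I-\lambda(\lambda I+\bar B^\top\bar B)^{-1}\big]_{11}.$$

The columns of $\bar B$ are exchangeable, so

$$\mathbb E\Big[\frac T{1+T}\Big]=\frac1d\,\mathbb E\operatorname{tr}\big(I-(I+\bar B\bar B^\top/\lambda)^{-1}\big)\le N.$$

It remains to use $\min(T,1)\le2T/(1+T)$.

For the third, multiplying the rows of $\bar B$ by signs $\eta_\nu$ fixes $T$ and changes $X$ into $\sum_\nu\eta_\nu(K\xi)_\nu$. The average of its square over the signs is $\|K\xi\|^2\le\lambda T$. The third bound thus follows from the second.

**Proof of (i).** Here $\lambda=n^2/d$ and $N=M(\alpha)/\alpha$. By (11) and Markov's inequality, the event

$$\{T\le1,\ A\le n/2,\ |X|\le n/4\}$$

fails with probability at most $2N+2N+32N/d\le20N$. On this event, $w_1>0$ and $|q|\le9\lambda/n$. Then (10) gives $1-\theta_+\le162A/d+2T$. Taking expectations,

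$$1-\mathbb E[\theta_+]\le(20+162+4)N\le200N.\qquad∎$$

**Proof of (ii).** By (11), the event $\{T\le1,\ A\le d/2\}$ has probability at least $1-4N\ge1/2$. The symmetry $\xi\mapsto-\xi$ fixes $T$ and $A$ and reverses $X$. With probability at least $1/4$, this event therefore holds together with $X\ge0$. In that case $w_1>0$ and

$$0<q\le\frac{2\lambda+X}{n/2+X}\le\frac{4\lambda}n.$$

By (10), $\theta^{-2}\le3+16R^2/\alpha^2\le19R^2/\alpha^2$. Hence $\mathbb E[\theta_+]\ge\alpha/(4\sqrt{19}\,R)\ge\alpha/(18R)$. ∎

## Appendix C. Rates, threshold and normalised samples

**Proof of Result 3.1.** We have $M(R)=\int_0^{R^2}\mathbb P(\Delta>t)\,\mathrm dt$. For large $R$, this is of order $1$, $\ln R$ or $R^{2-2a}$, according as $a>1$, $a=1$ or $a<1$. All the statements about $1-\Theta(\alpha)$ follow from (2).

For $a\le1/2$, we have $N(R)\asymp\alpha R^{-2a}$. Let $L$ be a large constant. Result 2.1(ii) with $R=\alpha^{1/(2a)}/L$ gives $\Theta(\alpha)\le2L\,\alpha^{1-1/(2a)}$. Result 2.2(ii) with $R=L\alpha^{1/(2a)}>\alpha$ gives $\Theta(\alpha)\ge\alpha^{1-1/(2a)}/(18L)$. ∎

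**Proof of Result 4.1.** We have

$$t\,\mathbb P(\sqrt\Delta>t)\le\frac{M(t)}t=\frac2t\int_0^tu\,\mathbb P(\sqrt\Delta>u)\,\mathrm du.$$

Thus (4) is equivalent to $M(t)/t\to0$. The claim in (i) about $\Theta(\alpha)$ follows from (2), and sufficiency at fixed $d$ follows from Result 2.2(i).

For necessity at fixed $d$, suppose that $M(t_j)\ge\delta t_j$ for some $\delta>0$ and a sequence $t_j\to\infty$. Put $L=\max(d,C/\delta)$, $n=\lceil Lt_j\rceil$ and $R=t_j$. Then $R\le\alpha$ and $dN(R)=nM(R)/R^2\ge C$. For large $j$, we also have $M(R)/\alpha\ge\delta d/(2L)$. By Result 2.1(i), $\Theta_{n,d}$ stays away from one along this sequence.

For (ii), suppose first that $M(t)/t\to\infty$. For any fixed $L$, we have $N(L\alpha)\to\infty$ as $\alpha\to\infty$. Result 2.1(ii) gives $\limsup_\alpha\Theta(\alpha)\le2/L$, and $L$ is arbitrary.

Otherwise, $M(t_j)\le Lt_j$ for some $L\ge1$ and a sequence $t_j\to\infty$. Take $R=t_j$ and $\alpha=t_j/(9L)$. Then $N(R)\le1/9$, and Result 2.2(ii) gives $\Theta(\alpha)\ge1/(162L)$ along this sequence. ∎

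**Proof of Result 5.1.** Given $\mu$, the summands of $\bar w$ are independent unit vectors. By symmetry, their mean is $\beta_d\mu$, where

$$\beta_d=\mathbb E\Big[\frac h{\sqrt{h^2+\Delta V}}\Big],\qquad h=1+\sqrt\Delta\,\zeta.$$

Here $\zeta$ is standard normal, and $V$ is an independent chi-squared variable with $d-1$ degrees of freedom.

Given $(\Delta,V)$, the integrand is an odd increasing function of $h$, and $h$ is symmetric about $1$. Its conditional mean is therefore positive, so $\beta_d>0$. The squared distance from $\mu$ to the ray through $\bar w$ is $1-\theta_+^2$. Hence

$$1-\mathbb E[\theta_+]\le\mathbb E\Big\|\frac{\bar w}{n\beta_d}-\mu\Big\|^2\le\frac1{n\beta_d^2}.$$

This proves the claim at fixed $d$.

Given $\Delta$, the variable $\sqrt d\,h/\sqrt{h^2+\Delta V}$ converges in probability to $h/\sqrt\Delta$ as $d\to\infty$. It is bounded in $L^2$ for $d\ge4$, since $\mathbb E[d/V]=d/(d-3)$. Its conditional mean therefore tends to $\Delta^{-1/2}$. These conditional means are positive, so Fatou's lemma gives $\liminf_d\sqrt d\,\beta_d\ge\mathbb E[\Delta^{-1/2}]$, which proves the second claim. ∎
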